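# Culling with a Diversity Floor Learns the Ising Perceptron from O(N) Recycled Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the Genetic Algorithm (GA) known as Culling when the fitness of a string is its score on one fixed training set. Baum, Boneh and Garrett conjectured that Culling can learn the Ising perceptron in this way from $O(N)$ examples. We prove this for Culling with one addition, a slowly falling floor on allele frequencies. Suppose the examples are spherically symmetric and each label is flipped with fixed probability $\eta<1/2$. Then with high probability the GA finds all $N$ weights from $O(N/(1-2\eta)^2)$ examples in $O(\sqrt N)$ generations. No algorithm can improve this number of examples by more than a constant factor. The result follows from a general criterion for pass/fail tests on Gaussian examples. The criterion also covers labels whose reliability vanishes like the $r$-th power of the margin, where the GA uses the optimal order of examples for every $r\neq 1/2$. Our main tool shows that recycled examples obey some of the same large deviation bounds as fresh noise. Whether the floor can be removed remains open.

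## 1 Introduction

A GA applied to a learning problem usually scores every individual in every generation on the same data. Most theory for GA's under noise assumes instead that the errors in different evaluations are independent. The difference matters. Independent errors average out, but the errors of a fixed training set are inherited, and selection can accumulate them. This paper gives conditions under which a GA finds the exact target anyway.

Consider the Ising perceptron problem. There is a target $t\in\{1,-1\}^N$. We receive $s=\alpha N$ points $x_j$, uniform in the unit ball, each labeled by the sign of $(x_j,t)$. The fitness of a string $u$ is the number of labels it predicts. This landscape is very rough. At a string with a constant fraction of wrong weights, correcting one weight raises the expected fitness by $\Theta(\alpha)$, while the change has standard deviation $\Theta(\sqrt\alpha N^{1/4})$. For constant $\alpha$, a hill climber's comparison of two neighbors is nearly a coin toss.

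Baum, Boneh and Garrett [5] reduced this problem to their noisy Additive Search Problem by drawing new examples for each evaluation, at a total cost of about $N^2$ examples. They conjectured that their Culling algorithm needs only one set of $O(N)$ examples, used over and over. In their experiments $3N$ examples sufficed, but the correlations caused by recycling blocked a proof. They also asked how to extend their analysis to more complex fitness functions.

We prove the $O(N)$ bound for Culling with a *floor*: no allele's frequency may fall below a level $\gamma$, which is lowered slowly from $1/2$ to $1/\mathrm{polylog}\,N$. The floor is a real modification, since it sets the pace at which diversity is lost. Otherwise the algorithm has the ingredients used in [5]: multiway breeding, a hard cull at the mean or at a fixed quantile, a population of order $N\log N$, and a final majority vote. It sees the examples only through the fitness.

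Our general result, Theorem 1, concerns Gaussian examples, labels that depend on the example only through $(x,t)$, and any pass/fail test. It assumes power laws for the slope of the expected fitness and for the noise among equally good strings. If the ratio of noise to signal falls as a power of the distance to the target, then $O(N)$ recycled examples suffice. For half spaces we obtain the following sample sizes for exact recovery (Theorems 8 and 9).

| Labels | Sufficient for Culling with a floor | Necessary for any algorithm |
|---|---|---|
| flipped with fixed probability $0\le\eta<1/2$ | $O(N/(1-2\eta)^2)$ | $\Omega(N/(1-2\eta)^2)$ |
| reliability of order $\lvert\text{margin}\rvert^r$, $r<1/2$ | $O(N)$ | $\Omega(N)$ |
| reliability of order $\lvert\text{margin}\rvert^r$, $r>1/2$ | $O(N\log N)$ | $\Omega(N\log N)$ |

The closest earlier analysis of a GA on this problem is by Rattray and Shapiro [17]. They use non-rigorous methods of statistical mechanics and give each individual a new batch of examples. Rigorous results on recombination under noise treat independent errors, either redrawn at each evaluation [8, 16] or fixed for each string [9]. We know of no earlier proof that an evolutionary algorithm learns the Ising perceptron from $O(N)$ examples.

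Algorithms that read the examples directly have more to work with. Venkatesh [19] obtains exact recovery from $O(N\log N)$ examples. Mazumdar and Sangwan [13] analyze a similar linear estimator for sparse targets and general label noise. Barbier et al. [3] show that message passing makes a vanishing fraction of errors on the noiseless problem once $\alpha$ exceeds a threshold, numerically about $1.493$. We do not compete with that constant. They also tie almost exact recovery to infinite Fisher information of the label noise, which agrees with our boundary at $r=1/2$.

Several of our ingredients are known. Multiway breeding with truncation is the UMDA [14], and fixed floors are standard in its analysis. Gradually reduced smoothing is the idea of graduated optimization [11], and product distributions over binary weights were used for perceptron training in [1]. Union bounds that become cheaper as the error shrinks appear in one-bit compressed sensing [12]. We control the correlations with the geometric Brascamp–Lieb inequality [2, 4]. A related derivation of Chernoff bounds for dependent variables appears in [10].

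§2 defines the problem. §3 gives the algorithm, the main theorem and the intuition. §4 proves that recycled examples act like fresh noise. §5 derives the response to selection. §6 completes the proof. §7 treats half spaces. §8 is a conclusion.

## 2 Learning from a Fixed Training Set

An example consists of a standard Gaussian vector $x\in\mathbb R^N$ and a label $y$. The distribution of $y$ given $x$ depends only on the margin $h=(x,t)/\sqrt N$. A test is a measurable function $\psi$ with values in $\{0,1\}$. We draw $s=\alpha N$ independent examples once, and define
$$f(u)=\sum_{j=1}^s\psi\big(y_j,(x_j,u)/\sqrt N\big),\qquad u\in\{1,-1\}^N .$$

If $u$ has $\varepsilon N$ wrong components, its result on one example can be written
$$Y_\varepsilon=\psi\big(y,\ (1-2\varepsilon)h+2\sqrt{\varepsilon(1-\varepsilon)}\,Z\big),$$
where $Z$ is standard normal and independent of $(h,y)$. For $0<\varepsilon<1$ set
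$$A(\varepsilon)=E[Y_\varepsilon],\qquad V(\varepsilon)=E[\mathrm{Var}(Y_\varepsilon\mid h,y)].$$
Thus $A$ is the expected score, and $V$ measures how much equally good strings disagree.

We call the problem **steep** if there are constants $\mu$, $\nu\ge0$, $K_0\geq 1$ and a signal strength $\kappa\in(0,1]$ such that for $0<\varepsilon\le 3/4$
$$\frac1{K_0}\le\frac{-A'(\varepsilon)}{\kappa\,\varepsilon^{-\mu}}\le K_0,\qquad \frac1{K_0}\le\frac{V(\varepsilon)}{\varepsilon^{\nu}}\le K_0,\qquad \zeta:=2\mu+\nu-1>0. \tag{1}$$
We will see in §7 that the Ising perceptron is steep with $\mu=\nu=1/2$.

## 3 Culling with a Floor

The algorithm has a brood size $M$, a rate $c_1$ and a final floor $\gamma_*$. Logarithms are natural.

1. Set $\gamma=1/2$. Give both alleles frequency $1/2$ in every component.
2. Breed $M$ independent children, drawing each component independently according to the current frequencies. Evaluate $f$ on each.
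3. Discard every child with fitness below $\theta$. Here $\theta$ is either the mean fitness of the brood or its $\lceil\beta M\rceil$-th highest fitness, for a fixed $\beta\in(0,1)$.
4. Replace $\gamma$ by $\max\Big\{\gamma_*,\ \gamma\Big(1-\dfrac{c_1}{\sqrt{\gamma N}\,\log(e/\gamma)}\Big)\Big\}$.
5. Set the frequencies to those among the survivors. Move any frequency outside $[\gamma,1-\gamma]$ to the nearer endpoint.
6. If $\lceil\sqrt N\rceil$ generations have been bred with $\gamma=\gamma_*$, output the more frequent allele in each component. Otherwise go to step 2.

**Theorem 1** *There are positive constants $C_1,C_2,c_1,N_0$, depending only on $\mu,\nu,K_0,\beta$, with the following property. Let $N\ge N_0$, $\alpha\le\log^2N$ and $M=\lceil C_2N\log N\rceil$. Assume one of the following.*

*(A) The problem is steep, $\alpha\ge C_1/\kappa^2$, and $\gamma_*=(\log N)^{-3-1/\zeta}$.*

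*(B) The bounds (1) hold with $\mu=\nu=1/2$ for $1/16\le\varepsilon\le3/4$, $\alpha\ge C_1\log N/\kappa^2$, and $\gamma_*=1/8$.*

*Then for every target $t$ the algorithm outputs $t$ with probability at least $1-1/N$. It uses $O(\sqrt N)$ generations and $O(N^{3/2}\log N)$ fitness evaluations.*

For fixed $\kappa$ the upper bound on $\alpha$ costs nothing, since surplus examples can be ignored.

### 3.1 Heuristic analysis

This subsection defines the scales used later and explains the plan. Suppose every wrong allele has frequency $\gamma$. Define
$$\omega=\sqrt{\gamma N},\qquad D=\alpha\kappa\gamma^{-\mu},\qquad \sigma=\sqrt{s\gamma^\nu},\qquad \delta=\frac{\sigma}{D\omega}=\sqrt{\frac{\gamma^\zeta}{\alpha\kappa^2}} .$$
The number of errors in a child fluctuates by about $\omega$, and each error costs about $D$ in fitness. Children with equally many errors differ in fitness by about $\sigma$. So $\delta$ is the ratio of noise to signal within a brood.

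Culling should lower the log odds of a wrong allele by about $1/\omega$ per generation. If the training set disturbed this by a Gaussian relative error of size $\delta$, about $Ne^{-c/\delta^2}$ components would move the wrong way. At the start this is a constant fraction of them. In a steep problem, however, $\delta$ shrinks as the population improves. When $\delta^2\ll1/\log N$, no component should be misled.

This is not a proof, because the population has itself been fitted to the training set. The floor lets us deal with that. Most components keep pace with it, so the population is described by the few that lag. A union bound over such populations will show that the training set cannot hold back enough components for the lag to grow.

### 3.2 Notation

By symmetry take $t=(1,\dots,1)$, and identify a string with its set $U$ of wrong components. The *state* is the vector $p$, where $p_i$ is the frequency of the wrong allele in component $i$.

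The letters $c,C$ denote positive constants depending only on $\mu,\nu,K_0,\beta$. The symbol $\asymp$ denotes equality up to such constants, and $\|\cdot\|$ is the Euclidean norm. For each floor $\gamma$ put
$$J=\log(e/\gamma),\qquad b^*=\delta^4\gamma^{2\nu+2}N,\qquad L(b)=b\log(eN/b).$$
The function $L$ is increasing and concave on $[0,N]$. We use three facts repeatedly.

- Since $\zeta>0$, taking $C_1$ large makes $\delta J^2$ as small as we wish, for all $\gamma$ at once. Also $\gamma\ge\delta^{2/\zeta}$.
- It follows that
$$L(b^*)\le\delta^3\gamma^{2\nu+2}N. \tag{2}$$
- Both $\gamma$ and $\delta$ are at least $(\log N)^{-C}$. Hence $\omega$, $\sigma$ and $\delta\omega$ are $N^{1/2+o(1)}$, and $b^*=N^{1-o(1)}$.

We choose $C_1$ after the other constants, and $N_0$ last. The Chernoff, Bernstein and Efron–Stein inequalities may be found in [7].

## 4 Recycled Examples Act Like Fresh Noise

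We need the geometric Brascamp–Lieb inequality ([2, 4]; see also [6]) in its Gaussian form. Let $P_l$ be finitely many orthogonal projections on a Euclidean space, and let $c_l>0$ satisfy $\sum c_lP_l=I$. Then for a standard Gaussian vector $G$ and nonnegative measurable functions $F_l$,
$$E\prod_l F_l(P_lG)^{c_l}\le\prod_l\big(E\,F_l(P_lG)\big)^{c_l}.$$

**Lemma 2** *Let $0<k<n$. For each $k$-subset $K$ of $\{1,\dots,n\}$, let $w_K$ be the unit vector in the direction of $\frac kn\mathbf 1-\mathbf 1_K$. Let $G_1,\dots,G_s$ be independent standard Gaussian vectors in the hyperplane $\mathbf 1^\perp$, and put $Z_K=((G_j,w_K))_{j\le s}$. Then for every bounded measurable $g:\mathbb R^s\to\mathbb R$,*
$$E\exp\big((n-1)\,\mathrm{avg}_K\,g(Z_K)\big)\le\big(E\,e^{g(Z)}\big)^{n-1},$$
*where $Z$ is standard Gaussian in $\mathbb R^s$.*

**Proof** The matrix $\mathrm{avg}_K\,w_Kw_K^T$ is invariant under permutations of the coordinates, annihilates $\mathbf 1$, and has trace 1. So on $\mathbf 1^\perp$ it equals $I/(n-1)$. Let $P_K$ act on $(\mathbf 1^\perp)^s$ by projecting each factor onto $w_K$. With $c_K=(n-1)/\binom nk$ we have $\sum c_KP_K=I$. Apply the inequality with $F_K=e^g$. $\square$

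Thus every tail bound for the mean of $n-1$ independent copies of $g(Z)$ that is derived from the generating function also holds for $\mathrm{avg}_K\,g(Z_K)$. No smoothness is required, so $g$ may be the indicator of surviving a cull.

We also need some estimates for sums of Bernoulli variables.

**Lemma 3** *Let $X$ be a sum of independent Bernoulli variables with mean $F$ and variance $\asymp\sigma^2$, where $\sigma$ is large. Let $X_{-j}$ omit the $j$-th term. For an integer $\theta$ put $z=(F-\theta)/\sigma$. Then:*

*(i) $E\,e^{|X-F|/\sigma}\le C$.*

*(ii) $\Pr[X=\theta]\le Ce^{-|z|}/\sigma$, and $\Pr[X=\theta]\ge c/\sigma$ if $|z|\le2$.*

*(iii) $\big|\Pr[X_{-j}=\theta-1]-\Pr[X=\theta]\big|\le Ce^{-|z|}/\sigma^2$.*

**Proof** Part (i) follows from $e^x\le1+x+x^2$ for $|x|\le1$.

The local limit theorem for Bernoulli sums (see [15]) states that $\Pr[X=\theta]$ is within $C/\mathrm{Var}\,X$ of the normal density with the same mean and variance. This gives the lower bound in (ii). It also gives
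$$\Pr[X=\theta]\le C/\sigma,\qquad |\Pr[X=\theta]-\Pr[X=\theta-1]|\le C/\sigma^2 .$$
Tilt the law of $X$ by $e^{\pm X/\sigma}$, using the sign of $\theta-F$. The result is again a Bernoulli sum with variance $\asymp\sigma^2$, so it obeys both bounds. Undoing the tilt and using (i) improves both bounds by a factor $Ce^{-|z|}$.

For (iii), apply the improved second bound to $X_{-j}$, and note that $\Pr[X=\theta]$ is a convex combination of $\Pr[X_{-j}=\theta]$ and $\Pr[X_{-j}=\theta-1]$. $\square$

### 4.1 Slices

Fix a floor $\gamma$ and a nonempty set $S$ of at most $b^*$ components. Put
$$n=N-|S|,\qquad \mathcal K=\{k\in\mathbb Z:|k-\gamma n|\le\gamma N/4\}.$$
For $W\subseteq S$, the *slice* $(W,k)$ consists of all strings $W\cup K$ with $K$ disjoint from $S$ and $|K|=k$. When $k$ is within 1 of $\mathcal K$, their error fraction $\varepsilon=(|W|+k)/N$ lies in $[\gamma/2,3\gamma/2]$.

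Let $\mathcal F_S$ be the information consisting of the labels, the entries $x_{ji}$ for $i\in S$, and the sums $\Sigma_j=\sum_{i\notin S}x_{ji}$. Let $G_j$ be the projection of $(x_{ji})_{i\notin S}$ onto $\mathbf 1^\perp$. The $G_j$ are independent of $\mathcal F_S$. For the string $u=W\cup K$,
$$(x_j,u)=m_j+v\,(G_j,w_K),$$
where
$$m_j=\sum_{i\in S}u_ix_{ji}+\Big(1-\frac{2k}n\Big)\Sigma_j,\qquad v=2\sqrt{\frac{k(n-k)}n}\asymp\omega .$$
Define
$$q_j(W,k)=E_Z\,\psi\big(y_j,(m_j+vZ)/\sqrt N\big),\qquad F(W,k)=\sum_jq_j(W,k).$$
Given $\mathcal F_S$, the fitness of each string in the slice is distributed as a sum of independent Bernoulli variables with means $q_j(W,k)$. For an integer $\theta$, let $\Gamma(W,k)$ be the probability that such a sum is at least $\theta$, and put
$$z=z(W,k)=(F(W,k)-\theta)/\sigma .$$

**Lemma 4** *With probability at least $1-N^{-10}$, the training set satisfies the following for every floor $\gamma$ used by the algorithm, every $S$ with $1\le|S|\le b^*$, every $W\subseteq S$ and every $k\in\mathcal K$. Here $L=L(|S|)$.*

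*(a) $\sum_jq_j(1-q_j)\asymp\sigma^2$.*

*(b) $F(W,k)-F(W,k+1)\asymp D$.*

*(c) For $i\in S$ put $d_{ji}=q_j(W\setminus i,k)-q_j(W\cup i,k)$. Then $\sum_jd_{ji}=D_i+E_i$, where*
$$D_i\asymp D,\qquad \|(E_i)_{i\in S}\|\le C\delta JD\sqrt L .$$
*Moreover $\sum_j|d_{ji}|\le CJ\sigma^2/\omega$.*

*(d) For every integer $\theta$, the fraction of the slice with $f\ge\theta$ differs from $\Gamma(W,k)$ by at most $Ce^{-|z|/2}\sqrt{L/N}+CL/N$.*

*(e) The average of $|f-F(W,k)|$ over the slice is at most $C\sigma$.*

**Proof** We show that each individual estimate fails with probability at most $2e^{-20L}$, and then count the estimates. Differentiating the Gaussian density gives
$$\partial_mq=\frac{E_Z[(\psi-q)Z]}{v},\qquad|\partial_m^2q|\le\frac C{v^2},\qquad|\partial_vq|\le\frac Cv. \tag{3}$$

(a) The variable $Z$ in the definition of $Y_\varepsilon$ splits as $\sqrt{1-\rho}\,Z_1+\sqrt\rho\,(G_j,w_K)$, where $\rho=v^2/(4\varepsilon(1-\varepsilon)N)\ge c$. Here $Z_1$ is standard normal and independent of $(h,y,G_j)$, and $q_j=E[Y_\varepsilon\mid h,y,Z_1]$. Expansion in Hermite polynomials gives
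$$\mathrm{Var}(q_j\mid h,y)\le(1-\rho)\mathrm{Var}(Y_\varepsilon\mid h,y).$$
Hence $E[q_j(1-q_j)]$ lies between $\rho V(\varepsilon)$ and $V(\varepsilon)$, so it is $\asymp\gamma^\nu$. By the Chernoff bound (a) fails with probability at most $2e^{-c\sigma^2}$, which is small enough by (2).

(b) Since $E\,F(W,k)=sA(\varepsilon)$, the difference has mean $\asymp D$. Treat $k$ as a real variable. Then $|\partial_km_j|=2|\Sigma_j|/n$ and $|\partial_kv|\le2/v$. By (3), the $j$-th term of the difference is at most $C(1+|\Sigma_j|/\sqrt n)/\omega^2$ in absolute value. These terms are independent and sub-Gaussian. So with the required probability the deviation from the mean is at most $C\sqrt{sL}/\omega^2$, which is at most $C\delta D$ by (2).

(c) Let $D_i$ be the mean of $\sum_jd_{ji}$. It is $\asymp D$, as in (b). By (3) and Taylor's theorem,
$$d_{ji}=2x_{ji}\,\partial_mq_j(W,k)+O(x_{ji}^2/\omega^2).$$
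Fix a unit vector $\varphi\in\mathbb R^S$ and let $R_j=\sum_i\varphi_id_{ji}$. We claim that for all integers $r\ge1$,
$$E|R_j|^r\le\gamma^\nu(CrJ/\omega)^r. \tag{4}$$
The linear part of $R_j$ is $2Z'\partial_mq_j$, where $Z'=\sum_i\varphi_ix_{ji}$ is standard normal. Note that $|\psi-q|\le1$ and $E|\psi-q|=2E[q(1-q)]\le C\gamma^\nu$. Jensen's inequality, followed by Hölder's inequality with exponent $2J$, gives
$$E|vZ'\partial_mq_j|^r\le E\big[\,|\psi-q|\,|ZZ'|^r\big]\le(C\gamma^\nu)^{1-1/(2J)}(2rJ)^r\le\gamma^\nu(CrJ)^r .$$
The remainder has $L^r$ norm at most $Cr\sqrt{|S|}/\omega^2\le Cr\gamma^\nu/\omega$. This proves (4).

By Bernstein's inequality, with the required probability $\sum_jR_j$ deviates from its mean by at most
$$CJ(\sigma\sqrt L+L)/\omega\le C\delta JD\sqrt L .$$
Letting $\varphi$ range over a $1/2$-net of the sphere, of size at most $5^{|S|}$, gives the bound on $\|(E_i)\|$. For the last assertion, take $\varphi$ to be a coordinate vector and apply (4) and Bernstein's inequality to $|R_j|$.

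(d) Condition on $\mathcal F_S$, which determines whether (a) holds, and suppose it does. Apply Lemma 2 to multiples of the indicator of $f\ge\theta$. Bernstein's bound gives a deviation of at most $C\sqrt{\Gamma(1-\Gamma)L/N}+CL/N$. By Lemma 3(i), $\Gamma(1-\Gamma)\le Ce^{-|z|}$.

(e) With the same conditioning, apply Lemma 2 to $|f-F|/\sigma$. By Lemma 3(i) and Markov's inequality, the average exceeds a suitable constant with probability at most $e^{-(n-1)}$.

It remains to count. We have $L\ge\max(|S|,\log(eN))$. For a given size of $S$, there are at most $e^L$ choices for each of $\gamma$, $S$, $W$ and $k$. Each combination involves $O(e^{2L})$ estimates, since only $1\le\theta\le s$ matters in (d). Summing $O(e^{-14L})$ over the sizes of $S$ proves the lemma. $\square$

From now on we fix a training set satisfying Lemma 4. All further probabilities refer to breeding. In particular, the state may depend on the training set in any way.

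## 5 The Response to Selection

Let $U$ be a child bred from the state $p$. For a threshold $\theta$, define the advantage of the correct allele in component $i$ by
$$\mathcal G_i=\Pr[f(U\setminus i)\ge\theta]-\Pr[f(U\cup i)\ge\theta].$$
We want $\mathcal G_i\ge c/\omega$ for nearly all $i$. We first treat states that sit on the floor outside a small set.

**Lemma 5** *Let $1\le|S|\le b^*$, and let $p\in[0,1]^N$ have $p_i=\gamma$ for $i\notin S$. There is a number $\bar F$, depending on $S$ and $p$, with the following properties.*

*(i) $E|f(U)-\bar F|\le CD\omega$.*

*(ii) Let $\theta$ be an integer, and let $B\subseteq S$ be a set on which $\gamma\le p_i\le1-\gamma$. Then $\omega\mathcal G_i=g_i+e_i$ for $i\in B$, where $0\le g_i\le C$ and $\|(e_i)_{i\in B}\|\le C\delta J\sqrt{L(|S|)}$.*

*(iii) For each constant $\Lambda$ there is $c_\Lambda>0$ such that, if $|\theta-\bar F|\le\Lambda D\omega$, then every $g_i\ge c_\Lambda$ and $\Pr[f(U)\ge\theta]\ge c_\Lambda-C\delta$.*

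**Proof** Write $L=L(|S|)$. A child is obtained by drawing $W=U\cap S$, then an independent binomial $k$ with parameters $n,\gamma$, and then a uniform member of the slice $(W,k)$. The event $k\notin\mathcal K$ has probability at most $2e^{-c\gamma N}$.

Each value of $k$ has probability at most $C/\omega$. By Lemma 4(b), $z(W,k)$ decreases with $k$ in steps $\asymp1/(\delta\omega)$. So for every $W$,
$$E_k\big[1_{\mathcal K}\,e^{-|z|/2}\big]\le C\delta. \tag{5}$$

(i) Let $k_0=\lfloor\gamma n\rfloor$ and $\bar F=E_WF(W,k_0)$. The Efron–Stein inequality, Lemma 4(c) and (2) give
$$\mathrm{Var}_W\,F(W,k_0)\le CD^2L\le D^2\omega^2/4. \tag{6}$$
For $k\in\mathcal K$, Lemma 4(b) gives $|F(W,k)-F(W,k_0)|\le CD|k-k_0|$. Lemma 4(e) bounds the mean of $|f-F(W,k)|$ by $C\sigma\le CD\omega$. Adding these estimates proves (i).

(ii) Write
$$\Pr[f\ge\theta\mid W]=E_k[1_{\mathcal K}\Gamma(W,k)]+H(W),$$
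where the left side is defined for every $W\subseteq S$ by averaging over $k$ and the slice. By Lemma 4(d), (5) and (2), $|H|\le C\delta\sqrt{L/N}$ everywhere.

The functions $(1_{i\in W}-p_i)/\sqrt{p_i(1-p_i)}$, $i\in B$, are orthonormal. Bessel's inequality therefore gives
$$\sum_{i\in B}p_i(1-p_i)\big(E[H(W\setminus i)-H(W\cup i)]\big)^2\le C\delta^2L/N .$$
Since $p_i(1-p_i)\ge\gamma/2$, the contribution of $H$ to $(\omega\mathcal G_i)_{i\in B}$ has norm at most $C\delta\sqrt L$.

For the contribution of $\Gamma$, fix $W$, $k\in\mathcal K$ and $i$. For $0\le\lambda\le1$ let $X^\lambda$ be the Bernoulli sum with means $q_j(W\cup i,k)+\lambda d_{ji}$. By Lemma 4(a), Lemma 4(c) and (2), its variance is $\asymp\sigma^2$ and its mean is within $\sigma$ of $F(W,k)$. Differentiating in $\lambda$ and using Lemma 3(iii),
$$\begin{aligned}\Gamma(W\setminus i,k)-\Gamma(W\cup i,k)&=\int_0^1\sum_jd_{ji}\Pr[X^\lambda_{-j}=\theta-1]\,d\lambda\\&=\pi_i(D_i+E_i)+O(Je^{-|z|}/\omega),\end{aligned}$$
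where $\pi_i=\int_0^1\Pr[X^\lambda=\theta]\,d\lambda$. By Lemma 3(ii), $\pi_i\le Ce^{-|z|}/\sigma$, and $\pi_i\ge c/\sigma$ when $|z|\le1$.

Define $g_i=E_{W,k}[1_{\mathcal K}\,\omega\pi_iD_i]$. Since $\omega D/\sigma=1/\delta$, these bounds and (5) give
$$\frac c\delta\Pr[k\in\mathcal K,\ |z|\le1]\le g_i\le C. \tag{7}$$
After multiplication by $\omega$, the other terms form a vector of norm at most $Ce^{-|z|}J\sqrt L$. By (5), their average over $W$ and $k$ has norm at most $C\delta J\sqrt L$. This proves (ii).

(iii) By (6), with probability at least $3/4$ the set $W$ satisfies $|z(W,k_0)|\le(\Lambda+1)/\delta$. Fix such a $W$, and take $\Lambda'=C(\Lambda+2)$ with $C$ large. Within $\mathcal K$ we have $z\ge1/\delta$ for $k\le k_0-\Lambda'\omega$, and $z\le-1/\delta$ for $k\ge k_0+\Lambda'\omega$. In between, at least $c\delta\omega$ values of $k$ have $|z|\le1$.

Every $k$ within $(\Lambda'+1)\omega$ of $k_0$ lies in $\mathcal K$ and has probability at least $c'_\Lambda/\omega$, for some $c'_\Lambda>0$. So (7) gives $g_i\ge c_\Lambda$. The values of $k$ with $z\ge1/\delta$ also have total probability bounded below in terms of $\Lambda$, and for them $\Gamma\ge1/2$ by Lemma 3(i). Since $|H|\le C\delta$, the last claim follows. $\square$

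In the algorithm many components may be slightly above the floor at once. The next lemma charges them only for their total excess,
$$\Delta=\sum_i(p_i-\gamma).$$

**Lemma 6** *Let $p\in[\gamma,1-\gamma]^N$ have $\Delta\le b^*/16$. Then $E|f(U)-Ef(U)|\le CD\omega$.*

*Moreover, for each constant $\Lambda$ there is a constant $a\in(0,1]$ such that the following holds when $C_1$ is large enough. For every integer $\theta$ with $|\theta-Ef(U)|\le\Lambda D\omega$, we have $\Pr[f(U)\ge\theta]\ge a$ and $|\mathcal G_i|\le a/2$ for all $i$. For every such $\theta$ and every $B$ with $|B|\le b^*/4$,*
$$\sum_{i\in B}(a-\omega\mathcal G_i)_+^2\le C\delta^2J^2\,L(|B|+2\Delta). \tag{8}$$

**Proof** We may assume that $B$ is nonempty. Form a random set $T$ by including each $i\notin B$ independently with probability $(p_i-\gamma)/(1-\gamma)$. Thus $E|T|\le2\Delta$. Let $p^T$ equal $p$ on $B$, $1$ on $T$, and $\gamma$ elsewhere. Drawing $T$ and then breeding from $p^T$ is the same as breeding from $p$.

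Take two independent copies $(T,U)$ and $(T',U')$, and condition on $S=B\cup T\cup T'$. The components remain independent. The children $U$ and $U'$ have the same conditional law, a product law with frequency $\gamma$ outside $S$. Also $|S|\le b^*$ except with probability $e^{-cb^*}$. Lemma 5(i) applies to both children with the same $\bar F$, so $E|f(U)-f(U')|\le CD\omega$. Jensen's inequality gives the first claim.

Now use one copy. Apply Lemma 5 to $p^T$ with $S=B\cup T$ whenever $|S|\le b^*$. The exceptional event has probability $e^{-cb^*}$ and is negligible in what follows. By Lemma 5(i) and the first claim, $|\bar F-Ef(U)|$ has mean at most $CD\omega$ over $T$. So with probability at least $1/2$, Lemma 5(iii) applies with $\Lambda+4C$ in place of $\Lambda$.

For $i\in B$, the advantage under $p$ is the average of the advantages under $p^T$. Averaging Lemma 5 over $T$ therefore gives a constant $a$ such that $\Pr[f\ge\theta]\ge a$ and
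$$\omega\mathcal G_i=g_i+e_i,\qquad a\le g_i\le C,\qquad\|(e_i)_{i\in B}\|\le C\delta J\sqrt{L(|B|+2\Delta)} .$$
The last bound uses the concavity of $L$. This proves (8). Taking $B=\{i\}$ and using (2) gives $|\mathcal G_i|\le C/\omega+C\delta J\le a/2$. $\square$

## 6 Rigorous Running Time Analysis

Write $\mathrm{logit}\,x=\log(x/(1-x))$. Define the *lag* of component $i$ and the total lag by
$$\ell_i=\mathrm{logit}\,p_i-\mathrm{logit}\,\gamma,\qquad\Psi=\sum_i\ell_i .$$
We have $0\le\ell_i\le2J$ and $\Delta\le\sum_i\min(\ell_i,1)\le\Psi$. Primes denote values in the next generation.

**Lemma 7** *There are constants $a,C'>0$ such that the following holds when $c_1\le a/16$ and $C_2$, $C_1$ are large enough. Put $\tau=a/(2\omega)$ and $\chi=C'\delta^2J^2$. If $\Psi\le b^*/16$, then with probability at least $1-N^{-5}$,*
$$\Psi'\le\Big(1-\frac\tau{6J}\Big)\Psi+\tau Ne^{-1/(32\chi)}. \tag{9}$$

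**Proof** We first locate the threshold. The variables $|f-Ef|/s$ lie in $[0,1]$, and by Lemma 6 their mean is at most $CD\omega/s$. By the Chernoff bound, the brood's average of $|f-Ef|$ is at most $2CD\omega$, except with probability $\exp(-N^{1/2-o(1)})$.

On this event the brood's mean is within $2CD\omega$ of $Ef$. Its $\lceil\beta M\rceil$-th highest fitness is within $2CD\omega/\min(\beta,1-\beta)$ of $Ef$. We may round $\theta$ up to an integer without changing the cull. Thus $|\theta-Ef|\le\Lambda D\omega$ for a constant $\Lambda$. Let $a$ be the corresponding constant of Lemma 6.

Next consider sampling error. Fix $i$ and an integer $\theta\in[0,s]$ in this range. By Lemma 6, a child survives with probability at least $a/2$ whichever allele it carries at $i$. So the expected number of survivors with each allele is at least $M\gamma a/2$. Both counts are within a factor $e^{\pm a/(8\omega)}$ of their means, except with probability $4\exp(-ca^3M/N)$. For large $C_2$, a union bound makes this hold for all $i$ and $\theta$ with probability $1-N^{-6}$. It then holds for the threshold actually used.

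Let $P_i\in[a/2,1]$ be the probability of survival given the correct allele at $i$. Apart from sampling error, selection changes $\mathrm{logit}\,p_i$ by
$$\log\Big(1-\frac{\mathcal G_i}{P_i}\Big)\le-\frac{\mathcal G_i}{P_i}\le\frac{-a+(2/a)(a-\omega\mathcal G_i)_+}{\omega}.$$
Sampling error adds at most $a/(4\omega)$. Lowering the floor adds at most $4c_1/\omega\le a/(4\omega)$ to the lag. Hence, after step 5,
$$\ell_i'\le(\ell_i-\tau+\tau\xi_i)_+,\qquad \xi_i=\frac4{a^2}(a-\omega\mathcal G_i)_+ . \tag{10}$$
By (8), for a suitable $C'$ every set $B$ of size at most $b^*/4$ satisfies
$$\sum_{i\in B}\xi_i^2\le\chi\,L(|B|+2\Delta). \tag{11}$$
We take $C_1$ large enough that $\chi\le\delta$.

Now let $B=\{i:\xi_i>1/2\}$. If $B$ had a subset of size $\lfloor b^*/4\rfloor$, then (11) would give $\lfloor b^*/4\rfloor/4\le C\delta b^*\log(e/\delta)$. This is false for small $\delta$. So (11) applies to $B$ itself.

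Put $Q=\sum_{i\in B}\xi_i^2$. Then $|B|\le4Q$ and $\sum_{i\in B}\xi_i\le2Q$. We use the tangent line bound $L(x)\le\lambda x+Ne^{-\lambda}$ with $\lambda=1/(32\chi)$. It turns (11) into
$$Q\le Q/8+\Delta/16+\chi Ne^{-\lambda}.$$
Therefore $\sum_{i\in B}\xi_i\le\Delta/7+Ne^{-\lambda}$.

Finally, (10) implies $\ell_i'\le\ell_i-\frac\tau2\min(\ell_i,1)+\tau\xi_i1_{i\in B}$. Summing over $i$ and using $\Delta\le\sum_i\min(\ell_i,1)$, we get
$$\Psi'\le\Psi-\frac\tau3\sum_i\min(\ell_i,1)+\tau Ne^{-\lambda}.$$
Since $\min(\ell_i,1)\ge\ell_i/(2J)$, this proves (9). $\square$

**Proof of Theorem 1** Halving the floor from $\gamma$ takes at most $1+\sqrt{\gamma N}\log(2e/\gamma)/c_1$ generations. Summing over $\gamma=1/2,1/4,\dots$ down to $\gamma_*$ shows that the run has $O(\sqrt N)$ generations. So with probability at least $1-1/N$, Lemma 4 holds and (9) holds in every generation that starts with $\Psi\le b^*/16$. Assume this event.

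We claim that $\Psi\le b^*/16$ throughout. Initially $\Psi=0$. Since $\chi\le\delta$, $b^*/N\ge\delta^C$ and $J\le1/\delta$, for small $\delta$ we have
$$Ne^{-1/(32\chi)}\le b^*/(192J).$$
So if $\Psi\le b^*/16$, then (9) gives
$$\Psi'\le\Big(1-\frac a{24\,\omega J}\Big)\frac{b^*}{16}.$$
The quantity $b^*$ is proportional to $\gamma^{m}$, where $m=2\zeta+2\nu+2$. Step 4 multiplies it by at least $1-mc_1/(\omega J)$. Choosing $c_1=a/(24m)$ proves the claim.

In case (A), at the final floor $\chi\le C'\gamma_*^\zeta J^2=o(1/\log N)$. So the last term of (9) is at most $\tau N^{-2}$. The final $\lceil\sqrt N\rceil$ generations contract $\Psi$ by a factor of at most
$$\exp\Big(-\frac a{12J\sqrt{\gamma_*}}\Big)\le N^{-2}.$$
At the end, $\Psi\le N^{-1}+6JN^{-2}<1$.

In case (B), $\chi\le C/(C_1\log N)$ at every floor. For large $C_1$ the last term of (9) is always at most $N^{-2}$, so $\Psi<1$ throughout.

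In both cases every component ends with $\mathrm{logit}\,p_i<1+\mathrm{logit}\,\gamma_*<0$. The majority vote is therefore $t$. $\square$

## 7 Learning Half Spaces in the Presence of Noise

Let the labels be $\pm1$, with $E[y\mid h]=g(h)$. A string $u$ passes an example when $y\,(x,u)>0$. Put $\varsigma=2\sqrt{\varepsilon(1-\varepsilon)}$.

Two copies of the string's margin that are independent given $h$ have correlation $(1-2\varepsilon)^2$. The quantity $V$ is half the probability that their signs differ. Thus for every $g$,
$$V(\varepsilon)=\frac{\arccos\big((1-2\varepsilon)^2\big)}{2\pi}\asymp\sqrt\varepsilon\qquad(0<\varepsilon\le3/4).$$
With $\Phi$ the normal distribution function,
$$A(\varepsilon)=\tfrac12+E\big[g(h)\big(\Phi((1-2\varepsilon)h/\varsigma)-\tfrac12\big)\big].$$
Differentiating and substituting $h=\varsigma Z$ gives
$$-A'(\varepsilon)=\sqrt{\frac2\pi}\ \frac{E[Z\,g(\varsigma Z)]}{\varsigma}. \tag{12}$$

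**Theorem 8** *Fix $0\le\eta<1/2$. Let the examples be uniform in the unit ball, or drawn from any spherically symmetric distribution with no atom at the origin. Let each label $\mathrm{sign}(x,t)$ be flipped independently with probability $\eta$. For large $N$, Culling with a floor finds $t$ with probability at least $1-1/N$ from one set of $O(N/(1-2\eta)^2)$ examples. Any algorithm that finds every target with probability at least $1/2$ needs $\Omega(N/(1-2\eta)^2)$ examples. The implied constants do not depend on $\eta$.*

**Proof** The labels and the fitness depend only on the directions of the examples, so we may take the examples to be Gaussian. Here $g=\kappa\,\mathrm{sign}$ with $\kappa=1-2\eta$. By (12),
$$-A'(\varepsilon)=\frac{\kappa}{\pi\sqrt{\varepsilon(1-\varepsilon)}} .$$
The problem is steep with $\mu=\nu=1/2$ and an absolute constant $K_0$. Apply Theorem 1(A).

For the lower bound choose $t$ uniformly. Given $x$ and $t$, the Kullback–Leibler divergence of a label from a fair coin is at most $\kappa^2$. So the mutual information between $t$ and the data is at most $s\kappa^2$. Fano's inequality requires it to be at least $(N/2-1)\log2$. $\square$

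The case $\eta=0$ is the $O(N)$ bound conjectured in [5], for Culling with a floor.

Next we let the labels become unreliable near the boundary, in the manner of Tsybakov's noise condition [18].

**Theorem 9** *Fix $r>0$. Let the examples be Gaussian, and let $g(h)=\frac12\,\mathrm{sign}(h)\min(|h|,1)^r$. For large $N$, Culling with a floor finds $t$ with probability at least $1-1/N$ from $O(N)$ examples if $r<1/2$, and from $O(N\log N)$ examples if $r\ge1/2$. Any algorithm that finds every target with probability at least $1/2$ needs $\Omega(N)$ examples, and needs $\Omega(N\log N)$ if $r>1/2$. The constants may depend on $r$.*

**Proof** We have $E[Zg(\varsigma Z)]\asymp\varsigma^r$ for $\varsigma\le1$. By (12), the two-sided bounds in (1) hold with $\kappa=1$, $\mu=(1-r)/2$ and $\nu=1/2$. So $\zeta=1/2-r$. Theorem 1(A) applies when $r<1/2$, and Theorem 1(B) applies for every $r$.

Each label is one bit, so Fano's inequality gives the bound $\Omega(N)$.

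Now let $r>1/2$, so that $E[g'(h)^2]<\infty$. Fix a string $t_0$ and choose $t$ uniformly among its $N$ neighbors. The margins $h$ and $h_0$ of $t$ and $t_0$ have correlation $1-2/N$. If $\hat g_l$ are the normalized Hermite coefficients of $g$, then
$$E\big(g(h)-g(h_0)\big)^2=2\sum_l\hat g_l^2\big(1-(1-2/N)^l\big)\le\frac4N\sum_ll\,\hat g_l^2=\frac{4E[g'(h)^2]}N .$$
Since $|g|\le1/2$, the Kullback–Leibler divergence between the two label distributions is at most $\frac43(g(h)-g(h_0))^2$. The mutual information between $t$ and the data is therefore $O(s/N)$. Fano's inequality requires it to be at least $\frac12\log N-\log2$. $\square$

## 8 Conclusion

We asked whether a GA can be run on one small training set without being led astray by its errors. For steep problems with Gaussian examples, Culling with a floor can. It finds the exact target from $O(N)$ examples, although it consults them about $N^{3/2}\log N$ times. On the Ising perceptron, with or without random label flips, its use of data is optimal up to a constant among all algorithms.

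Two facts account for this. First, averages over a slice of equally good strings concentrate as well as averages of about $N$ independent trials, even though all the strings share the same examples. Second, in a steep problem the fitness becomes more informative as the population improves. Components that the training set misleads early are corrected later by that same training set.

The main open problem is to remove the floor, or to replace it with ordinary mutation. Our proof needs the population to have a short description, and without the floor all $N$ frequencies depend on the data. It would also be interesting to treat two-parent crossover, examples drawn from the Boolean cube, and the boundary case $r=1/2$. We have made no attempt to bring our constant near the value 3 observed in [5].
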